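# Divergence of Unregularized Canonical Hamiltonian Operator Inference for Linear Wave Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonical Hamiltonian operator inference, used with a cotangent lift POD basis and without regularization or a definiteness constraint, is shown to diverge for certain exact data. For a uniform string with fixed ends, the outcome depends on the training window. If the window is a whole number of periods, the method reproduces the projected trajectory at every basis size where it is well posed. For any other window, Baire-generic smooth data make the training error grow faster than any prescribed sequence along a subsequence of basis sizes, while unconstrained operator inference converges along the same subsequence. Such windows also force a worst-case error amplification that is at least exponential in the dimension of a spectral discretization. Finally, an explicit system of three coupled strings is given for which the method fails at every large basis size, even when trained on a whole period.

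## 1. Introduction

Reduced order models (ROMs) of conservative systems must often be built without access to the simulation code. Operator inference (OpInf) [3] does this by fitting a small dynamical system to snapshots projected onto a proper orthogonal decomposition (POD) basis. The H-OpInf method of Sharma, Wang and Kramer [2] and the more general C-H-OpInf method of Gruber and Tezaur [1] add a symmetry constraint, which makes the fitted system Hamiltonian. A user of either method would like to know that a larger basis eventually gives a better model.

**Convergence theory.** The learned operators are known to approach their intrusive counterparts as the time step vanishes and the reduced dimension $n$ reaches the full dimension $N$; see [2, Theorem 1] and [1, Theorem 4.5]. These results do not control the error for $n<N$, and estimates outside the limit are left open in [1, Remark 4.7]. The issue is visible in practice. In [1, Table 1], the error of C-H-OpInf with a cotangent lift basis rises from about $10^{-4}$ at $n=84$ to about $10^{14}$ at $n=92$. Later estimates for related methods [5, 6] hold at fixed $n$, but their constants depend on the learned operator.

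**Known obstructions.** Peherstorfer [7] showed that closure error can pollute inferred operators, and removed it by re-projection, which requires new queries to the full model. Rettberg et al. [8] showed that, for linear systems with inputs, small unresolved components need not give small operator errors. Noise can also destabilize learned symplectic maps near Krein resonances [9]. These works do not decide whether Hamiltonian OpInf trajectories converge when the data are one fixed, exactly known solution of a wave equation.

**Contributions of this manuscript.** This question is answered negatively. For unregularized H-OpInf and C-H-OpInf with an uncentered cotangent lift basis, the following are proved.

- For the uniform string, both methods converge for all smooth data, along the basis sizes where they are well posed, exactly when the training window is a whole number of periods. Otherwise they diverge generically along a subsequence on which unconstrained OpInf converges.
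- For these other windows, the worst-case ratio of ROM error to projection error in a spectral discretization is at least $e^{cN}$, for each fixed even $n\ge4$ and all large $N$. For H-OpInf and windows longer than one period, an upper bound $e^{CN}$ also holds.
- For an explicit system with a nonscalar mass matrix, whole-period training gives an exponentially large error at every large basis size, although the intrusive ROM converges exponentially.

The wave benchmark of [1, Section 5.1] is trained on exactly one period of the underlying PDE, which is the exceptional kind of window.

Section 2 fixes the setting. Section 3 states the results for the string, and Section 4 proves them. Section 5 gives the coupled example, and Section 6 concludes.

## 2. Preliminaries

### 2.1. The linear wave equation

Consider $q_{tt}=\omega^2q_{ss}$ on $(0,\pi)$ with Dirichlet conditions. In the orthonormal basis $e_j=\sqrt{2/\pi}\sin js$, the state $x=(q,p)\in\ell^2\times\ell^2$ satisfies

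$$
\dot x=JAx,\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad A=\operatorname{Diag}(K,I),\qquad K=\operatorname{Diag}(\omega^2j^2). \tag{1}
$$

Every solution has period $2\pi/\omega$. For $\gamma>0$, let $\mathcal X_\gamma$ be the Hilbert space of analytic initial data with $\sum_je^{2\gamma j}(q_j^2+p_j^2)<\infty$. Let $\mathcal X_0$ be the Fréchet space of smooth data whose coefficients decay faster than every power of $j$.

Euclidean and operator norms are written $|\cdot|$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,T)$, where $[0,T]$ is the training window.

### 2.2. Hamiltonian operator inference

The whole trajectory on $[0,T]$ and its exact derivative are taken as data, corresponding to the limit $\Delta t\to0$ in [1]. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of

$$
\Sigma=\int_0^T(qq^\top+pp^\top)\,dt,
$$

and let $V$ contain the first $m$ orthonormal eigenvectors. The cotangent lift basis [4] is $U=\operatorname{Diag}(V,V)$, so $n=2m$. Set $\hat x=U^\top x$ and $z=J^\top\dot{\hat x}$. For (1), these are $\hat x=(y,\dot y)$ and $z=(-\ddot y,\dot y)$, where $y=V^\top q$.

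Call $m$ *admissible* if $\sigma_m>\sigma_{m+1}$ and $\int_0^T\hat x\hat x^\top dt$ is invertible. The POD space is then unique, as is the minimizer of

$$
\min_{\hat A}\|\rho\|,\qquad \rho=z-\hat A\hat x, \tag{2}
$$

in each of the following classes.

| Method | Constraint on $\hat A$ | Normal equations for $\mathcal N=\int_0^T\rho\hat x^\top dt$ |
|---|---|---|
| G-OpInf [3] | none | $\mathcal N=0$ |
| C-H-OpInf [1] | symmetric | $\mathcal N+\mathcal N^\top=0$ |
| H-OpInf [2] | symmetric, of the form $\operatorname{Diag}(\hat K,\hat W)$ | the diagonal blocks of $\mathcal N+\mathcal N^\top$ vanish |

The ROM trajectory is $Ue^{tJ\hat A}\hat x(0)$. Its distance from $x$ in $L^2(0,T)$ is denoted by $E_m^G$, $E_m^C$ or $E_m^H$, respectively. If $P_m=\|x-UU^\top x\|$ is the projection error, then in each case

$$
E_m^2=P_m^2+\|\delta\|^2,\qquad \delta(t)=\int_0^te^{(t-t')J\hat A}J\rho(t')\,dt'. \tag{3}
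$$

These errors do not depend on the orthonormal basis chosen for the range of $V$. For fixed $m$, admissibility is an open condition on the data in $\mathcal X_\gamma$. The errors and $\|\rho\|$ are continuous on that open set, because the spectral gap makes $VV^\top$ continuous.

### 2.3. The intrusive benchmark

The intrusive ROM uses $\hat A=\operatorname{Diag}(V^\top KV,I)$. The following standard estimate, proved in the Appendix, shows that it converges for every window.

**Proposition 2.1.** *Let $x(0)\in\mathcal X_0$, and suppose that $\Sigma$ has infinite rank. Then $\tau_m:=\|K(I-VV^\top)q\|\to0$. Any model $\hat A=\operatorname{Diag}(\hat K,I)$ with $\hat K$ symmetric positive semidefinite, and with residual no larger than the intrusive one, has error at most $P_m+(T+T^2)\tau_m$.*

In particular, H-OpInf converges for (1) if the constraint $\hat K\succeq0$ is added. Definiteness constraints of this kind are used in Lagrangian OpInf [10].

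## 3. Divergence of Hamiltonian operator inference

The first result identifies the windows for which symmetry alone suffices.

**Theorem 3.1.** *Consider (1) with training window $[0,T]$, $T>0$.*

*(a) If $\omega T\in2\pi\mathbb N$, then $E_m^C=E_m^H=E_m^G=P_m$ for all data in $\mathcal X_0$ and all admissible $m$.*

*(b) If $\omega T\notin2\pi\mathbb N$, there is $\gamma_0=\gamma_0(\omega,T)>0$ with the following property. Let $0\le\gamma<\gamma_0$, and let $(R_m)$ be any positive sequence. Then the initial data for which*

$$
E_m^C>R_m,\qquad E_m^H>R_m,\qquad P_m\le E_m^G<1/R_m \tag{4}
$$

*holds for infinitely many admissible $m$ form a dense $G_\delta$ subset of $\mathcal X_\gamma$.*

The three methods in (4) share the same data, basis and objective. The failure is therefore caused by the Hamiltonian constraint.

The second result concerns the finite-dimensional setting of [1]. Restrict (1) to its first $N/2$ sine modes, where $N$ is even.

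**Theorem 3.2.** *Suppose $\omega T\notin2\pi\mathbb N$. There are $c,C>0$, depending only on $\omega$ and $T$, such that the following hold.*

*(a) For each $m\ge2$ and all sufficiently large even $N$, there is a unit initial state whose trajectory spans $\mathbb R^N$, for which $m$ is admissible and*

$$
E_m^C,\ E_m^H\ge e^{cN},\qquad P_m\le E_m^G\le e^{-cN}.
$$

*All three training residuals $\|\rho\|$ are also at most $e^{-cN}$.*

*(b) If $\omega T>2\pi$, then $E_m^H\le e^{CN}P_m$ for all $N$, all data and all admissible $m$.*

Thus, for these windows, any bound on $E_m^C$ or $E_m^H$ by a data-independent multiple of $P_m+\|\rho\|$ has a constant exponential in $N$, although $|A|$ grows only quadratically. The rank assumption of [1] does not prevent this.

In two space dimensions no window is exempt.

**Corollary 3.3.** *For the equation $q_{tt}=\Delta q$ on $(\mathbb R/2\pi\mathbb Z)^2$ and every $T>0$, there are real analytic initial data for which $E_m^C$ and $E_m^H$ are unbounded over admissible $m$.*

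*Proof.* Extend a solution $\varphi$ of (1) to an odd periodic function of $s$. Then $\varphi(s_1,t)$ solves the two-dimensional equation if $\omega=1$, and $\varphi(s_1+s_2,t)$ does so if $\omega=\sqrt2$. Both embeddings are multiples of $L^2$ isometries. At least one of $T$ and $\sqrt2T$ lies outside $2\pi\mathbb N$, so Theorem 3.1(b) applies with some $\gamma>0$. ∎

## 4. Analysis

The idea is to add a tiny high-frequency wave packet whose leading POD coefficient has a boundary layer at $t=0$. G-OpInf interprets this layer as strong damping. A Hamiltonian matrix has a spectrum symmetric about the origin, and the constrained fits produce a growing direction together with the decaying one.

**Proposition 4.1.** *Suppose $\omega T\notin2\pi\mathbb N$. There are $l\in\mathbb N$ and $c_0>0$, depending only on $\omega$ and $T$, with the following property. Let $m\ge2$, and let $q^0$ be a solution whose nonzero modes are exactly $1,\dots,m-1$. For every large integer $B$ there is a solution $q^1$, supported on modes $m,\dots,lB$ and satisfying $|q^1_j|,|\dot q^1_j|\le1$, such that*

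$$
q=q^0+\varepsilon q^1,\qquad \varepsilon=e^{-c_0B},
$$

*has $m$ admissible and $E_m^C,E_m^H\ge e^{c_0B}$. Moreover, $E_m^G$ and the three residual norms are at most $e^{-c_0B/2}$.*

The proof occupies Sections 4.1–4.4. Limits are taken as $B\to\infty$, and implied constants may depend on $\omega$, $T$ and $q^0$. The notation $O^*(\varepsilon^i)$ means $O(B^M\varepsilon^i)$ for some fixed $M$. For functions of time, it refers to the $L^2$ norm. It suffices to show that every sequence $B\to\infty$ has a subsequence along which the conclusions eventually hold, so subsequences will be taken freely.

### 4.1. The wave packet

Since $\omega T/2\pi$ is not an integer, one of its positive integer multiples has fractional part in $(0,\tfrac12]$. Choose $l$ accordingly and write

$$
\Omega=l\omega,\qquad \Omega T=2\pi\nu+\tau,\qquad \kappa=(2\nu+1)\pi/2,
$$

with $\nu\ge0$ an integer and $0<\tau\le\pi$. For $0<\alpha<1$, set

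$$
I_0=\int_\alpha^1\frac{ds}{s\sqrt{1+s^2}},\qquad I_1=\int_\alpha^1\frac{s\,ds}{\sqrt{1+s^2}},\qquad \eta=\frac{I_0I_1}{2\kappa(1-\alpha)}.
$$

Because $I_0\to\infty$ as $\alpha\to0$, the parameter $\alpha$ can be fixed so that $\eta>1$.

Let $j$ range over the $r$ integers in $(\alpha B,B]$, and define

$$
\theta_j=\arctan(B/j),\qquad \phi_j(t)=\cos(jt-\theta_j),\qquad a_j=\phi_j(0)\ge\alpha/\sqrt2.
$$

Every $\phi_j$ satisfies the same Robin condition $\phi_j'=B\phi_j$ at both $0$ and $\pi$. Green's identity and direct integration give

$$
\int_0^\pi\phi\phi^\top dt=\frac\pi2I,\qquad \int_0^{2\pi}\phi\phi^\top dt=\pi I. \tag{5}
$$

This degeneracy allows a small perturbation to select the leading POD vector. Put

$$
t_0=B^{-3/2},\qquad D=I-\frac{t_0}{2\kappa}\Big(\sum_ia_i\Big)\operatorname{Diag}(a),\qquad v=r^{-1/2}(1,\dots,1)^\top,
$$

so that $|D-I|=O(B^{-1/2})$. The packet has the coefficients

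$$
q^1_{lj}(t)=\frac{D_{jj}}{\Omega j}\sin\big(j(\Omega t-t_0)-\theta_j\big)
$$

and no others. Regarded as a vector in $\mathbb R^r$, it satisfies $\dot q^1(t)=D\phi(\Omega t-t_0)$.

Let $\mathcal B$ be the span of $\cos\omega it$ and $\sin\omega it$ for $1\le i<m$. The components of $x^0=(q^0,\dot q^0)$ form a basis of $\mathcal B$. For $|u|\le1$, $\beta\in\mathcal B$ and $i=0,1,2$, the derivatives of $f_u=u\cdot q^1$ satisfy

$$
\|f_u^{(i)}\|=O(B^{i-1}),\qquad \sup|f_u^{(i)}|=O(B^{i-1/2}),\qquad \langle f_u^{(i)},\beta\rangle=O(B^{i-3/2})\|\beta\|. \tag{6}
$$

The first bound follows from Parseval's identity on enough whole periods to cover $[0,T]$, and its constant depends only on $\omega$ and $T$. The second is Cauchy–Schwarz. The third follows by integrating each mode by parts once and then applying Cauchy–Schwarz.

Finally, partial sums of $e^{\mathrm ijt}$ are uniformly bounded for $\tau/2\le t\le\pi$, and $\theta_j$ is monotone and bounded. Summation by parts gives, uniformly on that interval,

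$$
\sum_je^{\mathrm i(jt-\theta_j)}=O(1),\qquad \sum_jj^{-1}e^{\mathrm i(jt-\theta_j)}=O(B^{-1}). \tag{7}
$$

### 4.2. The POD basis

**Lemma 4.2.** *For large $B$, $\sigma_m>\sigma_{m+1}$. In a suitable orthonormal basis of the POD space,*

$$
y_i=q_i^0+O^*(\varepsilon^2)\quad(i<m),\qquad y_m=u_0\cdot q^0+\varepsilon f,\qquad f=u_1\cdot q^1,
$$

*where the error bounds also hold for two time derivatives. Here $u_0=O(\varepsilon)$, $|u_1|\le1$, $|u_1-v|\to0$, and $\|\dot f\|^2\to d:=\kappa/\Omega$.*

*Proof.* On the modes carried by $q^0$ and $q^1$, write

$$
\Sigma=\begin{pmatrix}\Sigma_{00}&\varepsilon\Sigma_{01}\\\varepsilon\Sigma_{10}&\varepsilon^2\Sigma_{11}\end{pmatrix},\qquad S=\Sigma_{11}-\Sigma_{10}\Sigma_{00}^{-1}\Sigma_{01}.
$$

The matrix $\Sigma_{00}$ is fixed and positive definite. By (6), $\Sigma_{10}=O(B^{-1/2})$ and

$$
S=\int_0^T\dot q^1(\dot q^1)^\top dt+O(B^{-1}). \tag{8}
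$$

By (5) and periodicity,

$$
\int_{-t_0}^{\Omega T-t_0}\phi\phi^\top dt=\kappa I+\int_{-t_0}^0\phi\phi^\top dt-\mathcal R,\qquad \mathcal R=\int_{\tau-t_0}^\pi\phi\phi^\top dt.
$$

The middle term is $t_0aa^\top+O(B^{-1})$, since $|\phi(t)-a|\le\sqrt r\,Bt_0$ on $[-t_0,0]$. The choice of $D$ therefore gives

$$
\Omega S=\kappa I-t_0\mathcal L-D\mathcal RD+O(B^{-1}),\qquad \mathcal L=\Big(\sum_ia_i\Big)\operatorname{Diag}(a)-aa^\top.
$$

The matrix $\mathcal L$ is a weighted graph Laplacian. It annihilates $v$, and for unit $u$,

$$
u^\top\mathcal Lu=\sum_{i<j}a_ia_j(u_i-u_j)^2\ge\tfrac12\alpha^2r\big(1-(u\cdot v)^2\big).
$$

Also $0\preceq\mathcal R\preceq\frac\pi2I$, and $v^\top\mathcal Rv=O(B^{-1})$ by (7). Hence $(Dv)^\top\mathcal R(Dv)=O(B^{-1})$. For some $c_1,C_1>0$ and all unit $u$, it follows that

$$
\Omega\,u^\top Su\le\kappa-c_1B^{-1/2}\big(1-(u\cdot v)^2\big)+C_1/B,\qquad \Omega\,v^\top Sv\ge\kappa-C_1/B. \tag{9}
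$$

By the min–max principle, the two largest eigenvalues of $S$ satisfy $s_1=d+O(B^{-1})$ and $s_1-s_2\ge c_2B^{-1/2}$ for some $c_2>0$.

Block elimination gives $\Sigma=L\operatorname{Diag}(\Sigma_{00},\varepsilon^2S)L^\top$ with $L=I+O(\varepsilon)$. This congruence changes each eigenvalue by a factor $1+O(\varepsilon)$. Thus $\sigma_{m-1}$ stays bounded away from zero, and

$$
\sigma_m^2=\varepsilon^2(s_1+O(\varepsilon))>\varepsilon^2(s_2+O(\varepsilon))=\sigma_{m+1}^2.
$$

For the first $m-1$ eigenvectors, the second block row of the eigenvalue equation shows that their lower blocks are $O(\varepsilon)$. After an orthogonal change of basis, their upper blocks form the matrix $I+O(\varepsilon^2)$. This proves the formula for $y_i$ with $i<m$.

Let $(u_0,u_1)$ be the $m$th unit eigenvector. The first block row gives $u_0=-\varepsilon\Sigma_{00}^{-1}\Sigma_{01}u_1+O(\varepsilon^3)$, so $|u_1|=1-O(\varepsilon^2)$. The second block row then gives $u_1^\top Su_1=s_1+O(\varepsilon)$. By (9), $|u_1-v|=O(B^{-1/4})$ after a choice of sign. By (8), $\|\dot f\|^2\to d$. ∎

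Now set $F_0=Bf$, $F_1=\dot f$ and $F_2=\ddot f/B$. By (6), these functions are bounded in $L^2$, and their projections onto $\mathcal B$ are $O(B^{-1/2})$. Pass to a subsequence on which all the limits $g_{ij}=\lim\langle F_i,F_j\rangle$ exist.

**Lemma 4.3.** *The limits $f_0=\lim B^{1/2}f(0)$ and $f_1=\lim B^{-1/2}\dot f(0)$ exist, and $f_0f_1=-2\eta d$. Moreover,*

$$
g_{11}=d,\qquad g_{01}=-\tfrac12f_0^2,\qquad g_{12}=-\tfrac12f_1^2,\qquad g_{02}=(2\eta-1)d,
$$

*and $\Delta:=g_{00}d-g_{01}^2>0$.*

*Proof.* Since $|Du_1-v|\to0$, Cauchy–Schwarz allows $Du_1$ to be replaced by $v$ in the scaled endpoint values. At $t=0$ these are Riemann sums, with limits

$$
f_0=-\frac{I_0}{\Omega\sqrt{1-\alpha}},\qquad f_1=\frac{I_1}{\sqrt{1-\alpha}}.
$$

At $t=T$ both scaled values tend to zero, by (7) evaluated at $\tau-t_0$. The stated formulas now follow from

$$
\langle f,\dot f\rangle=\tfrac12[f^2]_0^T,\qquad \langle\dot f,\ddot f\rangle=\tfrac12[\dot f^2]_0^T,\qquad \langle f,\ddot f\rangle=[f\dot f]_0^T-\|\dot f\|^2.
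$$

In particular,

$$
g_{01}g_{12}=\eta^2d^2,\qquad g_{01}g_{12}-g_{02}d=(\eta-1)^2d^2>0. \tag{10}
$$

If $\Delta=0$, then $dF_0-g_{01}F_1\to0$ in $L^2$. Pairing with $F_2$ would contradict (10). ∎

### 4.3. The inferred operators

Reorder the reduced variables as $\hat x=(x_1,x_2)$, where $x_2=(y_m,\dot y_m)$, and partition $z$, $\rho$ and $\hat A$ in the same way. Let $A_0$ be the restriction of $A$ to the first $m-1$ modes, and put

$$
\xi=(f,\dot f),\qquad \zeta=(-\ddot f,\dot f),\qquad \Lambda=\operatorname{Diag}(B,1).
$$

For C-H-OpInf and G-OpInf, let $\Pi$ be the $L^2$ projection onto $\mathcal B^\perp$. For H-OpInf, let it be the projection onto the orthogonal complement of $\operatorname{span}\{q_i^0\}\subset\mathcal B$. In every case, $\|(I-\Pi)F_i\|=O(B^{-1/2})$.

**Lemma 4.4.** *For large $B$, the size $m$ is admissible. For each of the three methods, $\rho=O^*(\varepsilon)$ and*

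$$
\hat A=\operatorname{Diag}(A_0,\hat A_{22})+O^*(\varepsilon),\qquad \rho_2=\varepsilon\Pi(\zeta-\hat A_{22}\xi)+O^*(\varepsilon^2). \tag{11}
$$

*The matrices $Q_B=\Lambda^{-1}\hat A_{22}\Lambda^{-1}$ converge to*

$$
Q^C=\begin{pmatrix}k&b\\b&w\end{pmatrix},\qquad Q^G=\begin{pmatrix}k&b\\0&1\end{pmatrix},\qquad Q^H=\begin{pmatrix}-g_{02}/g_{00}&0\\0&1\end{pmatrix}
$$

*for the respective methods, where $(k,b,w)$ is the unique solution of*

$$
g_{02}+kg_{00}+bg_{01}=0,\qquad g_{12}+kg_{01}+bd=0,\qquad bg_{01}+wd=d. \tag{12}
$$

*Proof.* Lemma 4.2 provides bounded matrices $\Gamma,\Gamma'$ such that

$$
x_1=x^0+O^*(\varepsilon^2),\quad z_1=A_0x^0+O^*(\varepsilon^2),\quad x_2=\varepsilon(\xi+\Gamma x^0),\quad z_2=\varepsilon(\zeta+\Gamma'x^0).
$$

Since $\Delta>0$, the Gram matrix of $(x^0,F_0,F_1)$ has an invertible limit. Consequently the Gram matrix of $(x_1,x_2/\varepsilon)$ has an inverse of size $O^*(1)$, and $m$ is admissible.

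The matrix $\operatorname{Diag}(A_0,0)$ is feasible for all three methods and has residual $O^*(\varepsilon)$. Hence both $\rho$ and $(\hat A-\operatorname{Diag}(A_0,0))\hat x$ are $O^*(\varepsilon)$. The bound on the inverse Gram matrix yields

$$
\hat A_{11}-A_0=O^*(\varepsilon),\qquad \hat A_{21}=O^*(\varepsilon),\qquad \hat A_{22}=O^*(1).
$$

For the Hamiltonian methods, $\hat A_{12}=O^*(\varepsilon)$ by symmetry. For G-OpInf, the first block row is fitted separately and has residual $O^*(\varepsilon^2)$, which gives the same bound. This proves the first part of (11).

Consider next C-H-OpInf and G-OpInf. Applying $\Pi$ to $\rho_2=z_2-\hat A_{21}x_1-\hat A_{22}x_2$ gives

$$
\Pi\rho_2=\varepsilon\Pi(\zeta-\hat A_{22}\xi)+O^*(\varepsilon^3).
$$

The off-diagonal normal equation says that $\int\rho_2x_1^\top$ equals either $-\int x_2\rho_1^\top$ or zero. It is therefore $O^*(\varepsilon^2)$, and so $(I-\Pi)\rho_2=O^*(\varepsilon^2)$. This proves the second part of (11).

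For H-OpInf, $\hat W=I$ exactly, since this choice fits $\dot y$ with zero residual. The preceding argument applies to the remaining fit of $-\ddot y$ by $\hat Ky$, because $\operatorname{span}\{q_i^0\}$ is invariant under taking second derivatives. Thus (11) holds here as well.

To find the limits, write $\zeta-\hat A_{22}\xi=\Lambda h$, where

$$
h=\begin{pmatrix}-F_2\\F_1\end{pmatrix}-Q_B\begin{pmatrix}F_0\\F_1\end{pmatrix}.
$$

For C-H-OpInf, the symmetric part of $\int\rho_2x_2^\top$ vanishes. By (11), the three quantities

$$
\langle\Pi h_1,F_0\rangle,\qquad \langle\Pi h_1,F_1\rangle+B^{-2}\langle\Pi h_2,F_0\rangle,\qquad \langle\Pi h_2,F_1\rangle
$$

are $O^*(\varepsilon)$. This is a linear system for the entries of $Q_B$. Its coefficients and right side converge to those of (12), whose determinant is $d\Delta\ne0$. Hence $Q_B\to Q^C$.

For G-OpInf, the second row of $Q_B$ is exactly $(0,1)$, and the equations for the first row converge to the first two in (12). For H-OpInf, only the upper left entry is unknown, and its equation converges to $g_{02}+Q_{11}g_{00}=0$. ∎

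### 4.4. The reduced dynamics

*Proof of Proposition 4.1.* By (10) and (12),

$$
k=\frac{(\eta-1)^2d^2}{\Delta}>0,\qquad b=-\frac{g_{12}+kg_{01}}d>0.
$$

Since $\Lambda J\Lambda=BJ$, conjugation by $\operatorname{Diag}(I,\Lambda)$ turns $J\hat A$ into

$$
\operatorname{Diag}(JA_0,\ BJQ_B)+O^*(\varepsilon). \tag{13}
$$

*The unconstrained model is accurate.* The matrix $JQ^G$ has characteristic polynomial $\lambda^2+b\lambda+k$, so its eigenvalues have negative real parts. It follows that $e^{tBJQ_B}$ is bounded uniformly for $t\ge0$ and large $B$. By (13) and Gronwall's inequality, $e^{tJ\hat A}=O^*(1)$ on $[0,T]$. Optimality of POD gives $P_m=O^*(\varepsilon)$, so (3) yields $E_m^G=O^*(\varepsilon)$.

*The Hamiltonian models have a growing direction.* The eigenvalues of $JQ^C$ and $JQ^H$ are $\pm\lambda_\infty$, where, by (10) and (12),

$$
\lambda_\infty^2=b^2-kw=\frac{g_{12}^2}{d^2}+k(\eta^2-1)\qquad\text{and}\qquad\lambda_\infty^2=\frac{(2\eta-1)d}{g_{00}},
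$$

respectively. Both are positive because $\eta>1$. The numbers $g_{12}$, $d$, $\eta$ and the upper bound on $g_{00}$ from (6) depend only on $\omega$ and $T$. Thus $\lambda_\infty\ge\lambda_*$ for some $\lambda_*(\omega,T)>0$, which involves neither $q^0$ nor $c_0$. Fix $c_0=\lambda_*T/5$.

*The data excite this direction.* Let $\mathbf f=(f_0,f_1)^\top$. Lemma 4.3 and (12) give

$$
\mathbf f^\top Q^C\mathbf f=-2(kg_{01}+g_{12})-4\eta bd+\frac{2bg_{01}g_{12}}d=2bd(\eta-1)^2>0.
$$

Since $g_{00}>g_{01}^2/d$, they also give

$$
\mathbf f^\top Q^H\mathbf f=f_1^2-\frac{g_{02}f_0^2}{g_{00}}>f_1^2\Big(1-\frac{2\eta-1}{\eta^2}\Big)>0.
$$

The quadratic form of $Q$ vanishes on every real eigenvector of $JQ$. So in neither case is $\mathbf f$ an eigenvector for $-\lambda_\infty$. Equivalently, the left eigenvector $\ell_\infty$ for $+\lambda_\infty$ satisfies $\ell_\infty\cdot\mathbf f\ne0$.

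*The growth overcomes the small amplitude.* After division by $B$, the matrix (13) converges to $\operatorname{Diag}(0,JQ)$, for which $\lambda_\infty$ is a simple eigenvalue. Therefore $J\hat A$ has a real eigenvalue $\lambda$ with $\lambda/B\to\lambda_\infty$, and a left eigenvector $\ell=(\ell_1,\Lambda\ell')$ with $(\ell_1,\ell')\to(0,\ell_\infty)$. The two blocks of the eigenvalue equation give

$$
\ell_1=O^*(\varepsilon),\qquad (\Lambda\ell')^\top J\hat A_{22}=\lambda(\Lambda\ell')^\top+O^*(\varepsilon).
$$

Set $\psi=(\Lambda\ell')\cdot\xi=\ell'\cdot(F_0,F_1)$. Because $J\zeta=\dot\xi$, formula (11) becomes

$$
\ell\cdot J\rho=\varepsilon\Pi(\dot\psi-\lambda\psi)+O^*(\varepsilon^2).
$$

Here $\dot\psi=B\ell'\cdot(F_1,F_2)$, so $\|(I-\Pi)(\dot\psi-\lambda\psi)\|=O(B^{1/2})$. Also $\|e^{-\lambda t}\|=O(B^{-1/2})$. Substituting into (3) and applying Cauchy–Schwarz gives

$$
e^{-\lambda t}\,\ell\cdot\delta(t)=\varepsilon\big(e^{-\lambda t}\psi(t)-\psi(0)+O(1)\big).
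$$

Now $\psi(0)=B^{1/2}(\ell_\infty\cdot\mathbf f+o(1))$, while $\sup|\psi|=O(B^{1/2})$ and $|\ell|=O(B)$. Hence, for some $c_3>0$ and all $t\in[T/2,T]$,

$$
|\delta(t)|\ge c_3\,\varepsilon B^{-1/2}e^{\lambda T/2}\ge\exp\big((\tfrac32c_0-o(1))B\big).
$$

Thus $E_m^C,E_m^H\ge e^{c_0B}$ for large $B$. The upper bounds in the proposition hold because $O^*(\varepsilon)\le e^{-c_0B/2}$ eventually. ∎

### 4.5. Proofs of the main results

*Proof of Theorem 3.1.* In case (a), distinct modes are orthogonal in time, so $\Sigma$ is diagonal. For admissible $m$, the POD space is spanned by sine modes and is invariant under $K$. The intrusive operator then has zero residual. It is therefore the minimizer for all three methods, and $\delta=0$.

In case (b), take $\gamma_0=c_0/l$. Let $\mathcal O_m\subset\mathcal X_\gamma$ be the set of data for which $m$ is admissible and (4) holds. This set is open by Section 2.2, since $P_m\le E_m^G$ is automatic.

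Fix $m_0\ge2$. Data whose nonzero modes are exactly $1,\dots,m-1$, for some $m\ge m_0$, are dense. For such data, Proposition 4.1 produces an element of $\mathcal O_m$ for every large $B$. If $0<\gamma<\gamma_0$, the perturbation has norm at most $\sqrt{2B}\,e^{(\gamma l-c_0)B}\to0$. It also tends to zero in every seminorm of $\mathcal X_0$. Hence $\bigcup_{m\ge m_0}\mathcal O_m$ is open and dense.

Baire's theorem, used as in the classical condensation of singularities [12], shows that $\bigcap_{m_0}\bigcup_{m\ge m_0}\mathcal O_m$ is a dense $G_\delta$. ∎

*Proof of Theorem 3.2.* For (a), fix $q^0$ with unit initial state and apply Proposition 4.1 with $B=\lfloor N/(2l)\rfloor$. Give each unused mode a sufficiently small nonzero amplitude, and rescale to a unit initial state. The $N$ components of the trajectory are now linearly independent functions. By continuity, the claimed bounds hold for large $N$ with $c=c_0/(5l)$.

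For (b), recall that $\hat W=I$. Let $u$ be a unit eigenvector of $\hat K$ with eigenvalue $\mu$, and put $F=u\cdot y$. The normal equations give $\mu\|F\|^2=-\langle\ddot F,F\rangle$.

The frequencies of $F$ are at most $\omega N/2$, and $T$ lies between $i$ and $i+1$ periods for some $i\ge1$. Parseval's identity therefore gives $\|\ddot F\|\le\sqrt2(\omega N/2)^2\|F\|$. Thus $|\hat K|\le\sqrt2(\omega N/2)^2$, and diagonalizing $\hat K$ shows that $|e^{tJ\hat A}|\le e^{C'N}$ on $[0,T]$. The residual is at most the intrusive one, which is at most $(\omega N/2)^2P_m$. The claim follows from (3). ∎

## 5. An explicit example

Theorem 3.1 suggests two precautions: training on whole periods, and trying several basis sizes. Both can fail when the mass matrix is not a multiple of the identity.

### 5.1. Three coupled strings

Let $(c_1,c_2,c_3)=(8,1,2)$, and define the column vectors

$$
\begin{aligned}
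u_1&=(2,9,6),&u_2&=(2,-9,6),&u_3&=(8,0,-48),\\
w_1&=(6,2,1),&w_2&=(6,-2,1),&w_3&=(6,0,-2).
\end{aligned}
$$

Then $u_i\cdot w_k=0$ for $i\ne k$, and $u_i\cdot w_i>0$. The matrices

$$
\mathsf M=\sum_i\frac{w_iw_i^\top}{c_i\,(u_i\cdot w_i)},\qquad \mathsf K=\sum_i\frac{c_i\,w_iw_i^\top}{u_i\cdot w_i}
$$

are positive definite, with $\mathsf Mu_i=w_i/c_i$ and $\mathsf Ku_i=c_iw_i$.

The system $\mathsf Mq_{tt}=\mathsf Kq_{ss}$ on $(0,\pi)$, with Dirichlet conditions, is canonical Hamiltonian with $p=\mathsf Mq_t$. It has the analytic solution

$$
q(s,t)=\sum_{j\text{ odd}}\frac{e^{-j/20}}{j}\sum_{i=1}^3u_i\cos(c_ijt)\,e_j(s), \tag{14}
$$

which starts from rest and has period $2\pi$.

### 5.2. Failure at every large basis size

**Theorem 5.1.** *Apply the methods of Section 2.2 to (14) with $T=2\pi$. Every sufficiently large $m$ is admissible and satisfies*

$$
E_m^C=E_m^H\ge e^m.
$$

*The projection error and the error of the intrusive ROM are $O(e^{-m/30})$.*

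*Proof.* The frequencies $c_ij$ with $j$ odd are distinct integers. Hence $\Sigma$ is block diagonal over $j$, with blocks

$$
\pi e^{-j/10}\sum_i\big(w_iw_i^\top+j^{-2}u_iu_i^\top\big)=\pi e^{-j/10}\big(\operatorname{Diag}(108,8,6)+O(j^{-2})\big).
$$

No ratio of two different numbers among $108,8,6$ is an integer power of $e^{1/5}$. All sufficiently small positive eigenvalues are therefore simple, and the POD space splits over $j$. The reduced positions and momenta are orthogonal in time, and each has a positive definite Gram matrix. So every large $m$ is admissible.

Because $e^{1/5}<8/6$, the intervals between the third and second eigenvalues of consecutive large blocks overlap. For every large $m$, some block $j$ thus contributes exactly two basis vectors. Blocks with index below $j-O(1)$ are fully retained, and those above $j+O(1)$ are omitted. It follows that

$$
m=\tfrac32j+O(1),\qquad P_m=O(e^{-j/20})=O(e^{-m/30}).
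$$

The intrusive ROM is exact on the fully retained blocks. On any other block $j'$, energy conservation bounds its state by $O(e^{-j'/20})$. Its error is therefore also $O(e^{-m/30})$.

Orthogonality in time decouples the normal equations over $j$, and also between positions and momenta. In particular, C-H-OpInf and H-OpInf coincide. Let $V_j\in\mathbb R^{3\times2}$ be the basis in the block selected above. The learned matrices in this block solve

$$
\hat K_jG_q+G_q\hat K_j=j^2Z,\qquad \hat W_jG_p+G_p\hat W_j=Z,
$$

where $G_q$, $G_p$ and $Z$ are the compressions by $V_j$ of

$$
\sum_iu_iu_i^\top,\qquad\sum_iw_iw_i^\top,\qquad\sum_ic_i(w_iu_i^\top+u_iw_i^\top).
$$

As $j\to\infty$, the columns of $V_j$ may be taken to converge to the first two coordinate vectors. Then

$$
G_q\to\operatorname{Diag}(72,162),\qquad G_p\to\operatorname{Diag}(108,8),\qquad Z\to\begin{pmatrix}408&406\\406&324\end{pmatrix},
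$$

and consequently

$$
j^{-2}\hat K_j\to K_\infty=\begin{pmatrix}17/6&203/117\\203/117&1\end{pmatrix},\qquad \hat W_j\to W_\infty=\begin{pmatrix}17/9&7/2\\7/2&81/4\end{pmatrix}.
$$

The product $W_\infty K_\infty$ has trace less than $38$ and determinant less than $-4.6$. Its characteristic polynomial is negative at $-1/9$, so it has a simple eigenvalue below $-1/9$.

The ROM position in this block solves $\ddot{\tilde y}=-\hat W_j\hat K_j\tilde y$, with

$$
\dot{\tilde y}(0)=0,\qquad \tilde y(0)=j^{-1}e^{-j/20}\big((12,0)+o(1)\big).
$$

All entries of $W_\infty K_\infty$ are positive, so $(12,0)$ is not an eigenvector and has a nonzero component in the unstable direction. For some $c>0$ and all large $j$,

$$
|\tilde y(t)|\ge c\,j^{-1}e^{-j/20}\cosh(jt/3).
$$

Since $2\pi/3-1/20>2$, this gives $\|\tilde y\|\ge e^{2j}$ eventually. The true trajectory is bounded and $2j=\frac43m+O(1)$, which proves the lower bound. ∎

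## 6. Conclusions and Future Work

The convergence of canonical Hamiltonian OpInf as $n\to N$ cannot in general be strengthened to a trajectory estimate that is uniform in $N$, even for exact analytic data from a wave equation with constant coefficients. The symmetric fit can produce an indefinite energy, whose conservation does not bound the state. For the uniform string, requiring a positive semidefinite stiffness in H-OpInf is enough to restore convergence.

The negative results do not cover regularized or re-projected variants, other bases, or the noncanonical method of [1]. Genericity in Theorem 3.1 is topological, and the construction truncates the POD inside a tight cluster of singular values. It remains open whether divergence for the uniform string has positive probability under natural random data, and whether it can occur there at every large basis size.

## Appendix: Proof of Proposition 2.1

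The convergence of $\tau_m$ follows Singler's argument [11]. Define

$$
X:L^2(0,T)^2\to\ell^2,\qquad X(a,b)=\int_0^T(aq+bp)\,dt,
$$

so that $\Sigma=XX^*$. Let $\Pi_m$ project onto the first $m$ right singular vectors of $X$. Then

$$
K(I-VV^\top)X=KX(I-\Pi_m).
$$

For smooth data, $KX$ is Hilbert–Schmidt and vanishes on $\ker X$. The projections $I-\Pi_m$ converge strongly to the projection onto $\ker X$. Hence $\tau_m\le\|KX(I-\Pi_m)\|_{\mathrm{HS}}\to0$.

The intrusive residual is $V^\top K(I-VV^\top)q$, whose norm is at most $\tau_m$. For the given model, the position error $e$ in reduced coordinates therefore solves $\ddot e+\hat Ke=h$, with zero initial data and $\|h\|\le\tau_m$. Since $\hat K\succeq0$,

$$
|\dot e(t)|=\Big|\int_0^t\cos\big((t-t')\hat K^{1/2}\big)h(t')\,dt'\Big|\le\sqrt T\,\tau_m.
$$

Thus $\|\dot e\|\le T\tau_m$ and $\|e\|\le T^2\tau_m$. Adding the projection error completes the proof. ∎
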